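\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kb}{\overline{\mathbb{K}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
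\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{constraint}[theorem]{Constraint}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Simultaneous Rational Function Codes:\\ List Decoding Near the Erasure Bound in Large Characteristic,\\ with Multiplicities and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of $\ell$ rational functions with a common denominator from $L$ evaluations, counted with multiplicity and possibly taken at poles, when an adversary corrupts some of them. We fix $\eps>0$ and assume that the field has characteristic at least $\eps L$ and that the degree bounds $d_f,d_g$ are at most $L$.

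We show that errors then cost hardly more than erasures. A randomized polynomial-time algorithm lists every vector of fractions that its correct evaluations still determine after the degree bounds are relaxed by $\eps L$. The list has at most $L^{c(\eps)}$ elements, whatever $\ell$ and the size of the field. It contains all codewords within distance $L-d_f-d_g+1-\eps L$. When $d_g\le d_f$, a generic pole-free codeword is recovered up to distance $L-d_f-\lceil (d_g-1)/\ell\rceil-\eps L$. This radius approaches the capacity of the code and can be far larger than its minimum distance.

These results come from an algorithmic subspace theorem, which applies to every Hermite--Pad\'e problem with errors in a fixed number of unknowns. The exponent $c(\eps)$ is large, and the results are theoretical.
\end{abstract}

\section{Introduction}

The solution of a nonsingular linear system over $\F_q[x]$ is a vector of fractions $\bff/g=(f_1/g,\dots,f_\ell/g)$, with known bounds $\deg\bff<d_f$ and $\deg g<d_g$. Its computation is easy to distribute: the $j$-th worker solves the system modulo $(x-\alpha_j)^{\lambda_j}$, and the answers are combined by rational reconstruction. If some answers are wrong, this last step is a decoding problem for a \emph{simultaneous rational function} (SRF) code of length $L=\sum_j\lambda_j$. We consider these codes in the general form studied by Abbondati, Guerrini and Lebreton~\cite{AGL25}, where the multiplicities $\lambda_j$ are arbitrary and the $\alpha_j$ may be roots of $g$ (\emph{poles}).

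\paragraph{Context of this paper}
The basic question is how many evaluations are needed to survive $t$ errors. If the wrong answers were flagged, we would discard them, and $L_0+t$ evaluations would do, where $L_0$ is the number needed without errors. We call this the \emph{erasure bound}. Unlike for Reed--Solomon codes, it depends on the codeword. The value $L_0=d_f+d_g-1$ always suffices and governs the minimum distance. However, the denominator is shared by $\ell$ fractions, so about $d_f+d_g/\ell$ evaluations suffice for a typical solution.

We ask whether the erasure bound of each individual codeword can be approached when the errors are neither flagged nor random. The decoder must then return a list. It is not clear that a short list exists, since the radius can exceed the minimum distance.

\paragraph{Previous results}
For adversarial errors, unique decoding uses $d_f+d_g-1+2t$ evaluations~\cite{BK14,KPSW17,GLLZ23}. For a linear system, $d_f+d_g-1$ can be replaced by Cabay's bound~\cite{Cab71,KPSW17}. For one fraction and simple points, list decoding is known when the agreement exceeds the Johnson-type bound $\sqrt{L(d_f+d_g-2)}$~\cite{Wu08,BHNW13}.

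For random errors, interleaving lowers $2t$ to about $t+t/\ell$~\cite{GLZ21,GLLZ23,AGL25}. In the hybrid model of~\cite{AGL25}, fixed errors, which include all errors on the order of a pole, still count twice; see~\cite{BCDZ25} for the polynomial case. Guerrini, Lebreton and Zappatore~\cite[Conjecture 2.9]{GLZ20} conjectured that $d_f+t+(d_g+t-1)/\ell$ evaluations suffice for the usual linear decoder when both the codeword and the errors are generic.

Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCP26} recently list decoded Reed--Solomon codes of large characteristic up to capacity, by interpolating a differential equation in derivatives that were never received. Their method was refined in~\cite{Jer26,HKS26,DKT26}. Lei, Gu and Zhang~\cite{LGZ26} extended it to multiplicities, which settles the case $\ell=d_g=1$ of our question. These results concern polynomials. They do not apply directly to fractions, since the $a$-th derivative of $f/g$ has denominator $g^{a+1}$, and their radius stays below the minimum distance.

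The closest technique is that of Yuan and Zhu~\cite[\S1.2]{YZ26}. For a given module of interpolants whose reduced basis has a gap in its degrees, they build a differential polynomial vanishing on an orthogonal hyperplane, and they specialize it to a scalar equation. This is a step in their combinatorial bound for Reed--Solomon codes on structured evaluation sets. Lemmas~\ref{lm:dual} and~\ref{lm:vanishing} and the first half of Lemma~\ref{lm:families} follow the same route, which is also reminiscent of the proof of Schmidt's subspace theorem~\cite{Sch80}. In our setting the module is unknown, as it depends on the error locations. We compute a single equation that is valid for exponentially many modules, and we then recover the solutions from it.

\paragraph{Contributions of this paper}
Fix $\eps>0$, and assume that the characteristic is at least $\eps L$ and that the degree bounds are at most $L$. Our results are the following.
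\begin{itemize}
\item A randomized polynomial-time list decoder that finds every codeword which erasure decoding would find with a margin of $\eps L$. It allows any $\ell$, any multiplicities and any poles: see Theorem~\ref{thm:main}.
\item Explicit radii. Every codeword is recovered up to distance $L-d_f-d_g+1-\eps L$. Every pole-free codeword is recovered up to $\eps L$ from its own erasure bound: see Corollary~\ref{cor:radii} and the converse in Proposition~\ref{prop:converse}. To our knowledge, neither the algorithm nor the list size was known, even for $\ell=1$.
\item A general theorem on Hermite--Pad\'e approximation with errors in a fixed number of unknowns. Up to a margin of $\eps L$, the solution spaces of all error patterns are described by polynomially many subspaces, which can be computed deterministically: see Theorem~\ref{thm:subspace}.
\end{itemize}
We do not estimate the exponents, which are large. The decoders of~\cite{AGL25} are much faster and return a single answer.

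\subsection{Notations and preliminary definitions}

Let $\K$ be a field with algebraic closure $\Kb$. We fix distinct points $\alpha_1,\dots,\alpha_n\in\K$ and multiplicities $\lambda_j\ge1$, and we set
\[
T_j=x-\alpha_j,\qquad M=\prod_{j}T_j^{\lambda_j},\qquad L=\deg M\ge2 .
\]
Divisors of $M$ are taken monic; there are at most $2^L$ of them. We write $\val_j$ for the valuation at $\alpha_j$ and $\K[x]_{<m}$ for the polynomials of degree less than $m$. The degree of a vector is the largest degree of an entry, and its valuation is the smallest valuation of an entry. A polynomial vector is \emph{primitive} if its entries have gcd $1$. The $\be_k$ are the standard basis vectors. Hasse derivatives are defined by $w(x+T)=\sum_a w^{[a]}(x)T^a$. We fix $0<\eps<1$, and our algorithms assume the following.

\begin{constraint}\label{cst:char}
The characteristic of the field is zero or at least $\eps L$.
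\end{constraint}

\paragraph{Simultaneous rational function reconstruction with errors}
Let $\K=\F_q$ and $1\le d_f,d_g\le L$. A \emph{codeword} is a vector $\bff/g\in\F_q(x)^\ell$ with $g\neq0$, $(g,\bff)$ primitive, $\deg\bff<d_f$ and $\deg g<d_g$. It is \emph{pole-free} if $\gcd(g,M)=1$. We do not need the usual assumption $d_f+d_g\le L+1$.

As in~\cite{GLLZ23,AGL25}, a \emph{received word} gives for each $j$ a pole order $0\le\pi_j\le\lambda_j$ and a vector $\br_j\in(\F_q[x]/T_j^{\lambda_j})^\ell$, which together stand for $\br_j/T_j^{\pi_j}$. We always take it \emph{reduced}, meaning that $\br_j(\alpha_j)\ne\boldsymbol 0$ when $\pi_j>0$. Let $P\in\F_q[x]$ and $\bR\in\F_q[x]^\ell$ be the Chinese remainder interpolants of the $T_j^{\pi_j}$ and of the $\br_j$.

\begin{defi}[Distance]
The \emph{truth locator} of a codeword is $Y_{\bff/g}=\gcd(M,P\bff-g\bR)$. Its distance to the received word is $L-\deg Y_{\bff/g}$.
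\end{defi}

This is the distance of~\cite[Section 4]{AGL25}. For a divisor $Y$ of $M$ and a real number $\tau\ge0$, the solutions of the \emph{key equations} modulo $Y$ with margin $\tau$ form the space
\[
S(Y,\tau)=\bigl\{(\varphi,\bpsi)\in\F_q[x]^{\ell+1}:\ P\bpsi\equiv\varphi\bR \bmod Y,\ \ \deg\varphi<d_g+\tau,\ \ \deg\bpsi<d_f+\tau\bigr\}.
\]

\begin{defi}
A codeword $\bff/g$ is \emph{$\tau$-isolated} if $S(Y_{\bff/g},\tau)\subseteq(g,\bff)\,\F_q[x]$.
\end{defi}

Thus $0$-isolated means that the key equations determine the codeword once its errors are erased. The definition makes no assumption on how the errors were produced.

\begin{prob}\label{prob:list}
Given a received word, find all $\eps L$-isolated codewords.
\end{prob}

Section~\ref{sec:SRF} relates isolation to distance and states our results on SRF codes. Section~\ref{sec:HP} treats general Hermite--Pad\'e problems, and so solves Problem~\ref{prob:list} for fixed $\ell$. Section~\ref{sec:large} removes the restriction on $\ell$.

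\section{Simultaneous rational function codes}\label{sec:SRF}

\subsection{Key equations}

Let $Y\mid M$, $G=\gcd(P,Y)$ and $Y'=Y/G$. Then $P/G$ is invertible modulo $Y'$, and we set $\bR'=(P/G)^{-1}\bR\bmod Y'$. Since the received word is reduced, $\bR$ does not vanish at any root of $G$. Hence, as in~\cite{AGL25},
\begin{equation}\label{eq:reduced}
P\bpsi\equiv\varphi\bR\bmod Y
\quad\Longleftrightarrow\quad
\varphi=G\varphi'\ \text{ and }\ \bpsi\equiv\varphi'\bR'\bmod Y'\ \text{ for some }\varphi'\in\F_q[x].
\end{equation}

\subsection{The erasure threshold of a codeword}

Write $\bv=(v_0,\dots,v_\ell)=(g,\bff)$, $d_0=d_g$ and $d_1=\dots=d_\ell=d_f$. A \emph{syzygy} of $\bv$ is a polynomial vector $\ba$ with $\ba\cdot\bv=0$. Its \emph{height} is $\max_k(\deg a_k+d_k)$.

\begin{defi}
The \emph{erasure threshold} $\rho(\bff/g)$ is the least $\rho$ such that $\bv$ has $\ell$ syzygies of height at most $\rho$ that are linearly independent over $\F_q(x)$.
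\end{defi}

\begin{lemma}\label{lm:sufficient}
A codeword $\bff/g$ at distance $t$ from the received word is $\tau$-isolated if
\[
t\le L-d_f-d_g+1-\tau\qquad\text{or}\qquad t\le L-\rho(\bff/g)-\deg\gcd(g,M)-\tau .
\]
\end{lemma}

\begin{proof}
Let $Y=Y_{\bff/g}$ and $\bu=(\varphi,\bpsi)\in S(Y,\tau)$. As $\bv$ is primitive, it suffices to show that $\bu\in\F_q(x)\bv$. By~\eqref{eq:reduced} we have $\varphi=G\varphi'$ and $g=Gg'$, with $\bpsi\equiv\varphi'\bR'$ and $\bff\equiv g'\bR'$ modulo $Y'$. So $Y$ divides $\varphi\bff-g\bpsi=G(\varphi'\bff-g'\bpsi)$. This vector has degree less than $d_f+d_g-1+\tau$, so it vanishes under the first hypothesis.

A common root of $g'$ and $Y'$ would be a root of $\bv$. Thus $g'$ is invertible modulo $Y'$, and $\bu\equiv(\varphi'/g')\bv\bmod Y'$. For a syzygy $\ba$ of height at most $\rho=\rho(\bff/g)$, the polynomial $\ba\cdot\bu$ is then divisible by $Y'$ and has degree less than $\rho+\tau$. Since $G\mid\gcd(g,M)$, the second hypothesis gives $\deg Y'\ge\rho+\tau$. So $\bu$ is orthogonal to $\ell$ independent syzygies.
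\end{proof}

We recall some standard facts on minimal bases~\cite{For75,BLV06}. Let the rows of $\mathcal A$ be a basis of the syzygies that is reduced for the height, and let $\rho_1,\dots,\rho_\ell$ be their heights. Then $\rho(\bff/g)=\max_i\rho_i$, and the syzygies of height less than $m$ form a space of dimension $\sum_i\max(m-\rho_i,0)$. The matrix $\mathcal A$ has a polynomial right inverse. Its maximal minors are the $\pm v_k$ up to a common constant, and therefore
\begin{equation}\label{eq:forney}
\sum_i\rho_i=\sum_kd_k-e,\qquad\text{where } e=\min_k(d_k-\deg v_k)\ge1 .
\end{equation}

\begin{prop}\label{prop:converse}
Let $\bff/g$ be pole-free and at distance greater than $L-\rho(\bff/g)$ from the received word. Then it is not $0$-isolated, and at least $q-n$ codewords have a truth locator divisible by $Y_{\bff/g}$.
\end{prop}

\begin{proof}
The map $\bu\mapsto\mathcal A\bu$ from $\prod_k\F_q[x]_{<d_k}$ to $\prod_i\F_q[x]_{<\rho_i}$ has kernel $\bv\,\F_q[x]_{<e}$, so it is onto by~\eqref{eq:forney}. Let $Y=Y_{\bff/g}$. We have $\deg Y<\rho_i$ for some $i$, so some $\bu$ is mapped to $Y\be_i$. This $\bu$ is not proportional to $\bv$. Using the right inverse, $\bu\in\F_q[x]\bv+Y\F_q[x]^{\ell+1}$, so $\bu\in S(Y,0)$. For at least $q-n$ values of $c\in\F_q$, the first entry of $\bv+c\bu$ is prime to $M$. Dividing each such vector by the gcd of its entries gives the required codewords.
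\end{proof}

\begin{lemma}\label{lm:rho}
\begin{enumerate}
\item If $A\,\bff/g=\bb$, with $A\in\F_q[x]^{\ell\times\ell}$ nonsingular and $\bb\in\F_q[x]^\ell$, then $\rho(\bff/g)\le\max(\deg A+d_f,\deg\bb+d_g)$.
\item Let $d_g\le d_f$ and $\rho_0=d_f+\lceil(d_g-1)/\ell\rceil$. There is a nonzero polynomial $\Gamma$ of degree less than $\rho_0$ in the coefficients of $(g,\bff)$ such that $\rho(\bff/g)\le\rho_0$ for every codeword with $\Gamma(g,\bff)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first point, the rows of $(-\bb\mid A)$ are independent syzygies.

For the second, consider the map $\ba\mapsto\ba\cdot\bv$ from the vectors of height less than $\rho_0$ to $\F_q[x]_{<\rho_0-1}$. By~\eqref{eq:forney}, its rank is $\rho_0-e-\sum_i\max(\rho_i-\rho_0,0)$. So it is onto if and only if $e=1$ and $\rho(\bff/g)\le\rho_0$. Let $m=\rho_0-d_f$, $g=x^{d_g-1}$ and $f_i=x^{\min((i-1)m,\,d_g-1)}$. Consecutive terms of $f_1,\dots,f_\ell,g$ differ by a factor $x^a$ with $0\le a\le m$, which gives $\ell$ independent syzygies of height at most $\rho_0$. The map is thus onto for this codeword, and we take for $\Gamma$ a maximal minor that does not vanish there.
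\end{proof}

We call a codeword \emph{generic} if $\Gamma(g,\bff)\ne0$. The polynomial $\Gamma$ vanishes on a fraction less than $\rho_0/q$ of all coefficient vectors.

\subsection{Our results}

Our main theorem is proved at the end of Section~\ref{sec:large}.

\begin{theorem}\label{thm:main}
There is a constant $c=c(\eps)$ such that, under Constraint~\ref{cst:char}, the following holds for all $\ell$, all points and multiplicities, all $d_f,d_g\le L$ and every received word.
\begin{enumerate}
\item There are at most $L^c$ codewords that are $\eps L$-isolated.
\item A randomized algorithm using $O(\ell L^c)$ operations in $\F_q$ outputs only such codewords, and outputs all of them with probability at least $1-2^{-L}$.
\end{enumerate}
For fixed $\ell$ and $\eps$, they can also be computed deterministically with $L^{O(1)}$ operations.
\end{theorem}

Lemmas~\ref{lm:sufficient} and~\ref{lm:rho} turn this into decoding radii.

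\begin{coro}\label{cor:radii}
The list of Theorem~\ref{thm:main} contains a codeword $\bff/g$ at distance $t$ from the received word in each of the following cases:
\begin{enumerate}
\item $t\le L-d_f-d_g+1-\eps L$;
\item $t\le L-\rho(\bff/g)-\deg\gcd(g,M)-\eps L$;
\item $d_g\le d_f$, the codeword is generic and pole-free, and $t\le L-d_f-\lceil(d_g-1)/\ell\rceil-\eps L$;
\item the codeword is pole-free, it solves a nonsingular polynomial system $A\,\bff/g=\bb$, and $t\le L-\max(\deg A+d_f,\deg\bb+d_g)-\eps L$.
\end{enumerate}
\end{coro}

For every pole-free codeword, the second radius is within $\eps L$ of the limit given by Proposition~\ref{prop:converse}. A codeword has $\ell d_f+d_g-1$ free coefficients and is encoded by $\ell L$ field elements. So, up to rounding, the third radius is $(1-\text{rate}-\eps)L$. The fourth says that $t$ adversarial errors add only $t+\eps L$ evaluations to Cabay's bound. If $A$ and $\bb$ are known, the solution can then be picked from the list by substitution.

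\begin{exam}
Let $\ell=4$ and $d_f=d_g=0.4L$, and ignore additive constants. The minimum distance bound is $0.2L$. Unique decoding corrects $0.1L$ errors, and~\cite{AGL25} corrects $0.16L$ random errors. Corollary~\ref{cor:radii} lists every codeword after $(0.2-\eps)L$ adversarial errors, and a generic pole-free codeword after $(0.5-\eps)L$ adversarial errors.
\end{exam}

\begin{remark}
Some margin is necessary. Take $\ell=d_g=1$, simple points and $d_f=n/2$. Over a large field, a generic received word has $\binom n{n/2}$ codewords that are $0$-isolated. Some hypothesis on the characteristic is necessary as well, already for Reed--Solomon codes of constant rate~\cite{AGG26}.
\end{remark}

\section{Hermite--Pad\'e approximation with errors}\label{sec:HP}

In this section $\K$ is any field, $r\ge2$ is fixed, and $1\le d_1,\dots,d_r\le L$ are integers. For $\bu\in\K[x]^r$ we set $\|\bu\|=\max_k(\deg u_k-d_k)$.

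\subsection{Our results}

Let $F\in\K[x]^{r\times r}$ be any matrix of degree less than $L$; zero rows are allowed. For $Y\mid M$ and $\tau\ge0$, define
\[
E(Y,\tau)=\operatorname{span}_{\K(x)}\{\bu\in\K[x]^r:\ F\bu\equiv\boldsymbol0\bmod Y,\ \|\bu\|<\tau\}.
\]
We think of $Y$ as the unknown part of $M$ on which the data $F$ are correct.

\begin{theorem}\label{thm:subspace}
There are a constant $c=c(r,\eps)$ and a deterministic algorithm which, under Constraint~\ref{cst:char}, uses $O(L^c)$ operations in $\K$ and returns at most $L^c$ subspaces of $\K(x)^r$ with the following property. For every divisor $Y$ of $M$, one of these subspaces $E$ satisfies
\[
E(Y,0)\subseteq E\subseteq E(Y,\eps L).
\]
\end{theorem}

In particular, if $E(Y,0)=E(Y,\eps L)$, this space is in the list. The key equations of SRF codes correspond to $r=\ell+1$ and the rows $(-R_i,P\be_i)$. A single nonzero row gives approximation of type I, such as the search for an algebraic equation satisfied by corrupted data.

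We reduce the theorem to a statement about lines. Fix an integer $\beta\ge1$. Suppose that we are given, for each $j$, a matrix $A_j\in\K[x]^{r\times r}$ of degree less than $\lambda_j$ with $A_j(\alpha_j)$ invertible, and a set $\cI_j\subseteq\{0,\dots,\lambda_j\}^r$ of at most $\beta$ elements. For exponents $\bmu=(\mu_{j,k})$ with $0\le\mu_{j,k}\le\lambda_j$, let
\[
N_{\bmu}=\{\bu\in\K[x]^r:\ \val_j\bigl((A_j\bu)_k\bigr)\ge\mu_{j,k}\ \text{ for all }j,k\}.
\]
This module contains $M\K[x]^r$. By the Chinese remainder theorem, its codimension is $|\bmu|=\sum_{j,k}\mu_{j,k}$. We call $\bmu$ a \emph{selection} if $\bmu_j=(\mu_{j,1},\dots,\mu_{j,r})\in\cI_j$ for all $j$.

\begin{defi}
A line of $\K(x)^r$ is \emph{separated} if, for some selection $\bmu$, it contains a nonzero $\bv\in N_{\bmu}$ such that $\|\bu\|\ge\|\bv\|+\eps L$ for every $\bu\in N_{\bmu}$ outside the line.
\end{defi}

\begin{prop}\label{prop:lines}
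Under Constraint~\ref{cst:char}, a list of $L^{O(1)}$ lines containing all separated lines can be computed deterministically with $L^{O(1)}$ operations. The exponents depend only on $r$, $\beta$ and $\eps$.
\end{prop}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{Separated lines.}\label{algo:lines}
\KwIn{the matrices $A_j$, the sets $\cI_j$ and the integers $d_k$}
\KwOut{a list containing all separated lines}
Compute the differential polynomial $Q$ of Lemma~\ref{lm:interpolation}\;
From $Q$, compute the parametrized vectors $\bV(\bz,x)$ of Lemma~\ref{lm:families}\;
For each $\bV$, list the values taken by the exponents $\nu_{j,k}=\min\{\lambda_j,\ \val_j((A_j\bV)_k)-\val_j(A_j\bV)\}$ when $\bz$ is specialized over $\Kb$ with $\bV\neq\boldsymbol0$\;
For each such $\bnu$, output the line through a nonzero $\bu\in N_{\bnu}$ with $\|\bu\|$ minimal\;
\end{algorithm}

\subsection{Analysis of the interpolation step}

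We use variables $W_{k,a}$, for $1\le k\le r$ and $a\ge0$. For $Q\in\K[x][W]$ and $\bw\in\K(x)^r$, we write $Q(\bw)$ for the value of $Q$ at $W_{k,a}=w_k^{[a]}$. For a polynomial matrix $A$, let $Q\circ A$ be the result of the substitution
\[
W_{k,a}\ \longmapsto\ \sum_{l}\sum_{b\le a}A_{k,l}^{[a-b]}\,W_{l,b}.
\]
The Leibniz rule gives $(Q\circ A)(\bw)=Q(A\bw)$.

Give $W_{k,a}$ the weight $a$, and let $\cM(D,s)$ be the set of monomials of degree $D$ and weight at most $s$. Its $\K[x]$-span is stable under $Q\mapsto Q\circ A$. Bounding such a weight is the central device of~\cite{BCP26,HKS26}. For a monomial, let $D_k$ be its degree in the variables $W_{k,0},W_{k,1},\dots$. Given $\theta>0$, we call the monomial \emph{balanced} if $|D_k-D/r|\le\theta D$ for all $k$. We call it \emph{typical} if it is balanced and has weight at least $s-\theta D$.

\begin{lemma}\label{lm:count}
For all $\theta,\eta\in(0,1)$ there are $D\ge1$ and $s\ge0$ such that all but a fraction $\eta$ of the monomials of $\cM(D,s)$ are typical.
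\end{lemma}

\begin{proof}
Let $B=\theta^{-1}\ln(2/\eta)$, let $D$ be a multiple of $r$, and put $z=e^{-B/D}$. Give a monomial of degree $D$ and weight $\omega$ the mass $z^\omega$. By the generating function of partitions with a bounded number of parts, the monomials with given $(D_1,\dots,D_r)$ have total mass $\exp\sum_k\Phi(D_k)$, where
\[
\Phi(m)=-\sum_{i=1}^m\ln(1-z^i).
\]
Put $\gamma=e^{-B}(1-z)$. For $1\le m<D$,
\[
\Phi(m+1)-2\Phi(m)+\Phi(m-1)=\ln(1-z^m)-\ln(1-z^{m+1})\le-(z^m-z^{m+1})\le-\gamma .
\]
So $\Phi(m)+\gamma m^2/2$ is concave on $\{0,\dots,D\}$, and Jensen's inequality gives
\[
\sum_k\Phi(D_k)\le r\,\Phi(D/r)-\frac\gamma2\sum_k(D_k-D/r)^2 .
\]
The unbalanced monomials therefore carry a fraction at most $(D+1)^r\exp(-\gamma\theta^2D^2/2)$ of the total mass. Since $\gamma D\to Be^{-B}$ as $D\to\infty$, we can fix $D$ so that this fraction is at most $\eta/2$.

Let $u_s=\#\cM(D,s)$, and let $u'_s$ count its monomials that are not typical. A monomial of weight $\omega$ contributes $z^\omega/(1-z)$ to $\sum_su_sz^s$. If it is balanced, it is counted in $u'_s$ only when $s>\omega+\theta D$, so its contribution to $\sum_su'_sz^s$ is at most $z^{\theta D}=\eta/2$ times as large. Hence $\sum_su'_sz^s\le\eta\sum_su_sz^s<\infty$, and $u'_s\le\eta u_s$ for some $s$.
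\end{proof}

From now on we take
\[
\theta=\frac{\eps}{4r(r+1)},\qquad\eta=\frac{\theta}{2\beta},
\]
and $D,s$ are the constants given by Lemma~\ref{lm:count}. We assume the following, which is implied by Constraint~\ref{cst:char} once $L$ exceeds a constant.

\begin{constraint}\label{cst:large}
We have $s<\eps L/(2r)$, and the characteristic is zero or greater than $r(D+1)$.
\end{constraint}

\begin{lemma}\label{lm:interpolation}
With $L^{O(1)}$ operations one can compute a nonzero combination $Q$ of typical monomials, with coefficients in $\K[x]$ of degree at most $\theta DL$, that has the following property. For every selection $\bmu$ and every $\bw\in\K[x]^r$ with $\bw\cdot N_{\bmu}\subseteq M\K[x]$,
\[
\sum_j\val_jQ(\bw)\ \ge\ \frac Dr\,(rL-|\bmu|)-\theta D(r+1)L .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $\bmu_j\in\cI_j$. Put $p_k=\lambda_j-\mu_{j,k}$, $\Delta=\diag(T_j^{p_1},\dots,T_j^{p_r})$ and
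\[
m=\max\Bigl\{0,\ \Bigl\lceil\frac Dr\sum_kp_k-\theta D(r+1)\lambda_j\Bigr\rceil\Bigr\}\le D\lambda_j .
\]
We impose the condition
\begin{equation}\label{eq:local}
(Q\circ A_j^{\mathsf T})\circ\Delta\equiv0\bmod T_j^m .
\end{equation}
Most of it holds automatically. Indeed, $\Delta$ sends $W_{k,a}$ to $\sum_{b\le a}\binom{p_k}{a-b}T_j^{p_k-(a-b)}W_{k,b}$. So it preserves the degrees $D_k$. If a monomial of weight $\omega'$ occurs in the image of a monomial of weight $\omega\le s$, its coefficient is a constant times $T_j$ raised to the power $\sum_kp_kD_k-(\omega-\omega')$. When the monomial of weight $\omega'$ is typical, this nonnegative integer is at least
\[
\frac Dr\sum_kp_k-\theta Dr\lambda_j-\theta D,
\]
hence at least $m$. As $Q\circ A_j^{\mathsf T}$ lies in the $\K[x]$-span of $\cM(D,s)$, condition~\eqref{eq:local} only constrains the coefficients of the monomials that are not typical. It amounts to at most $D\lambda_j\eta\,\#\cM(D,s)$ linear equations.

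Over all $j$ and all $\bmu_j\in\cI_j$, this gives at most $\frac12\theta DL\,\#\cM(D,s)$ homogeneous equations. At least half of the monomials are typical, and each carries more than $\theta DL$ unknowns. So there is a nonzero solution $Q$, which we find by linear algebra.

Now let $\bmu$ and $\bw$ be as in the statement. The module $N_{\bmu}$ contains $(M/T_j^{\lambda_j})\,T_j^{\mu_{j,k}}\adj(A_j)\be_k$. Pairing this vector with $\bw$ shows that the $k$-th entry of $(A_j^{\mathsf T})^{-1}\bw$ has valuation at least $p_k$ at $\alpha_j$. So $\bw=A_j^{\mathsf T}\Delta\bh$, where $\bh$ has no pole at $\alpha_j$. The derivatives of $\bh$ have no pole there either, and~\eqref{eq:local} gives $\val_jQ(\bw)\ge m$. We conclude by summing over $j$.
\end{proof}

We will apply $Q$ to the vectors orthogonal to a separated line, so we need such vectors of small degree. Recall that a basis $\bb_1,\dots,\bb_r$ of $N_{\bmu}$ is \emph{reduced} if
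\[
\Bigl\|\sum_ih_i\bb_i\Bigr\|=\max_i(\deg h_i+\|\bb_i\|)\qquad\text{for all }h_i\in\K[x].
\]
Equivalently, its leading matrix for the shift $(-d_k)$ is invertible. The \emph{shifted Popov basis}~\cite{BLV06} is a reduced basis with the following properties: the $k$-th entry of $\bb_k$ is monic of some degree $\delta_k$; the $k$-th entries of the other $\bb_i$ have smaller degree; and $\|\bb_k\|=\delta_k-d_k$.

Let $\mathcal B$ be the matrix with these rows. Then $\mathcal B=(I+O(1/x))\diag(x^{\delta_k})$, so
\begin{equation}\label{eq:popov}
\sum_k\delta_k=\deg\det\mathcal B=|\bmu|,\qquad \mathcal B^{-1}=\diag(x^{-\delta_k})\,(I+O(1/x)).
\end{equation}
Since $M\K[x]^r\subseteq N_{\bmu}$, the matrix $M\mathcal B^{-1}$ is polynomial. Its $k$-th diagonal entry has degree $L-\delta_k$. Hence $\delta_k\le L$, and all entries of $\mathcal B$ have degree at most $L$.

\begin{lemma}\label{lm:dual}
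Consider a line separated for the selection $\bmu$. It contains a nonzero polynomial vector $\bv$ of degree at most $L$. Moreover, there are $e_1,\dots,e_r\in[-L,L]$ with
\[
\sum_ke_k=rL-|\bmu|-\eps L
\]
such that $\bv^\perp\subseteq\K(x)^r$ has a basis of polynomial vectors $\bw$ satisfying $\bw\cdot N_{\bmu}\subseteq M\K[x]$ and $\deg w_k\le e_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $\bv=\bb_i$ be a row of $\mathcal B$ with $\|\bb_i\|$ minimal. It minimizes $\|\cdot\|$ on $N_{\bmu}\setminus\{\boldsymbol0\}$, so it lies on the line. The other rows lie outside the line. For $k\ne i$ we thus have $\delta_k-d_k\ge\|\bv\|+\eps L$, whence $\deg v_k\le d_k+\|\bv\|\le\delta_k-\eps L$.

The columns of $M\mathcal B^{-1}$ other than the $i$-th form a basis of $\bv^\perp$. Each such column $\bw$ satisfies $\bw\cdot N_{\bmu}\subseteq M\K[x]$, and $\deg w_k\le L-\delta_k$ by~\eqref{eq:popov}. The relation $v_iw_i=-\sum_{k\ne i}v_kw_k$ improves one of these bounds to $\deg w_i\le L-\delta_i-\eps L$. We take this value for $e_i$, and $e_k=L-\delta_k$ for $k\neq i$.
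\end{proof}

\begin{lemma}\label{lm:jets}
Let $H\in\K[x][W_{k,a}:k\le m,\ a\le s]$ be nonzero, and let $\Omega\subseteq\K$ have more than $\deg_WH$ elements. Then $H(\bh)\ne0$ for some $\bh\in\K[x]^m$ of degree at most $s$ with coefficients in $\Omega$.
\end{lemma}

\begin{proof}
The values $h_k^{[a]}$, for $a\le s$, are obtained from the coefficients of $\bh$ by a unitriangular matrix over $\K[x]$. So $H(\bh)$ is a nonzero polynomial of degree $\deg_WH$ in these coefficients. It cannot vanish on the whole grid.
\end{proof}

\begin{lemma}\label{lm:vanishing}
If $\K(x)\bv$ is separated, then $Q(\bw)=0$ for every $\bw\in\K(x)^r$ with $\bv\cdot\bw=0$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the matrix whose columns are the basis of Lemma~\ref{lm:dual}. First take $\bw=\mathcal W\bh$, with $\bh$ polynomial of degree at most $s$. Since $Q$ involves only balanced monomials and $|e_k|\le L$,
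\[
\deg Q(\bw)\le\theta DL+\frac Dr\,(rL-|\bmu|-\eps L)+\theta DrL+Ds .
\]
The lower bound of Lemma~\ref{lm:interpolation} exceeds this by
\[
D\Bigl(\frac{\eps L}r-2\theta(r+1)L-s\Bigr)=D\Bigl(\frac{\eps L}{2r}-s\Bigr)>0 .
\]
So $Q(\mathcal W\bh)=0$. By Lemma~\ref{lm:jets}, $Q\circ\mathcal W$ is the zero polynomial. Hence $Q(\mathcal W\bh)=0$ for all $\bh\in\K(x)^{r-1}$.
\end{proof}

\subsection{Analysis of the reconstruction step}

The next lemma adds a Pad\'e step to Kopparty's Taylor recursion~\cite{Kop15}. Keeping the undetermined coefficients as parameters and then counting zero patterns follows~\cite{LGZ26}; see also~\cite{Jer26}.

\begin{lemma}\label{lm:ode}
Let $H\in\K[x][Z_0,\dots,Z_s]$ be nonzero, of degree at most $D$ in $Z$ and $O(L)$ in $x$. With $L^{O(1)}$ operations one can compute $O(L)$ pairs $(\mathfrak a,\mathfrak b)$ of polynomials of degree $L^{O(1)}$, in $x$ and $O(1)$ parameters $\bz$, with the following property. Let $y\in\K(x)$ have numerator and denominator of degree at most $2L$, and suppose that $H(y^{[0]},\dots,y^{[s]})=0$. Then, for one of the pairs and some point $\bzeta$ over $\Kb$, we have $\mathfrak b(\bzeta,x)\ne0$ and $y=\mathfrak a(\bzeta,x)/\mathfrak b(\bzeta,x)$.
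\end{lemma}

\begin{proof}
Differentiate $H$ repeatedly, each time with respect to the last variable $Z_i$ that occurs. By Constraint~\ref{cst:large}, after at most $D$ steps we reach a nonzero element of $\K[x]$. So some member of this chain vanishes at $y$ while the next does not. We treat each member in turn. We may thus assume that $Z_o$ is the last variable in $H$ and that $\partial H/\partial Z_o$ does not vanish at $y$. Let $d=O(L)$ be the total degree of $H$.

Choose $x_0\in\Kb$ that is neither a pole of $y$ nor a zero of $(\partial H/\partial Z_o)(y)$. Write $y(x_0+T)=\sum_ic_iT^i$, so that $y^{[a]}(x_0+T)=\sum_i\binom iac_iT^{i-a}$. Put $\sigma=(\partial H/\partial Z_o)(x_0,c_0,\dots,c_o)\neq0$. For $k\ge1$, the coefficient of $T^k$ in the equation reads
\begin{equation}\label{eq:recursion}
\binom{o+k}o\,\sigma\,c_{o+k}+H_k(x_0,c_0,\dots,c_{o+k-1})=0 .
\end{equation}
Here $H_k$ has total degree at most $d$. In each of its monomials, the factors $c_{o+k_1},c_{o+k_2},\dots$ of index greater than $o$ satisfy $\sum_ik_i\le k$ and $k_i<k$. Hence $\sum_i(2k_i-1)\le2k-2$.

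The binomial coefficient in~\eqref{eq:recursion} vanishes only if the characteristic divides one of $k+1,\dots,k+o$. By Constraint~\ref{cst:char}, this happens for $O(1)$ values $k\le4L$. Take as parameters $\bz$ the corresponding $c_{o+k}$, together with $x_0,c_0,\dots,c_o$. Then~\eqref{eq:recursion} defines the other $c_i$, for $i\le4L$, as rational functions of $\bz$ that do not depend on $y$. By induction, $\sigma^{2k-1}c_{o+k}$ is a polynomial in $\bz$ of degree at most $2(2k-1)d$. At the point $\bzeta$ given by $y$ and $x_0$, these functions take the true values.

Let $y=a/b$ in lowest terms, with $b$ monic of degree $e$. We treat each $e\le2L$ in turn. Consider the square linear system
\[
b'(T)\sum_ic_iT^i\equiv a'(T)\bmod T^{2L+e+1},
\]
whose unknowns are $a'$ of degree at most $2L$ and $b'$ monic of degree $e$. At $\bzeta$ it has the solution $(a(x_0+T),b(x_0+T))$. Any solution at $\bzeta$ satisfies $a'(T)b(x_0+T)=a(x_0+T)b'(T)$, because both sides have degree at most $2L+e$. So the solution is unique, and the determinant is nonzero at $\bzeta$. We obtain $(\mathfrak a,\mathfrak b)$ from Cramer's rule, by multiplying by the determinant and a power of $\sigma$ and putting $T=x-x_0$. All these computations involve polynomials of degree $L^{O(1)}$ in $O(1)$ variables, so their cost is $L^{O(1)}$.
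\end{proof}

\begin{lemma}\label{lm:families}
With $L^{O(1)}$ operations one can compute $L^{O(1)}$ vectors $\bV\in\K[\bz,x]^r$, of degree $L^{O(1)}$ and with $O(1)$ parameters $\bz$, with the following property. If $\bv$ is a primitive generator of a separated line, then $\bV(\bzeta,x)=h\,\bv$ for one of these vectors, some point $\bzeta$ over $\Kb$ and some nonzero $h\in\Kb[x]$.
\end{lemma}

\begin{proof}
We describe the case $v_r\ne0$; the construction is repeated for each coordinate. View $Q$ as a polynomial in the variables $W_{r,a}$, and let $Q_0$ be one of its nonzero coefficients. We look for a square matrix $\Theta$ of size $r-1$ and degree at most $s$, with rows $\Theta_i$, such that $\det\Theta\cdot\prod_iQ_0(\Theta_i)\ne0$. This expression is a nonzero differential polynomial of degree less than $r(D+1)$ in the entries of $\Theta$. By Lemma~\ref{lm:jets} we find $\Theta$ among $O(1)$ candidates.

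In $Q$, substitute $\Theta_{i,k}^{[a]}$ for $W_{k,a}$ when $k<r$, and $-Z_a$ for $W_{r,a}$. The result $H_i$ is nonzero, since $Q_0(\Theta_i)\ne0$. Let $y_i=\sum_{k<r}\Theta_{i,k}v_k/v_r$. The vector $(\Theta_i,-y_i)$ is orthogonal to $\bv$, so $H_i$ vanishes at $y_i$ by Lemma~\ref{lm:vanishing}. By Lemma~\ref{lm:dual}, the numerator and denominator of $y_i$ have degree at most $L+s\le2L$.

Apply Lemma~\ref{lm:ode} to each $H_i$, with disjoint sets of parameters. For every choice of one pair $(\mathfrak a_i,\mathfrak b_i)$ for each $i$, form
\[
\bV=\Bigl(\prod_i\mathfrak b_i\Bigr)\cdot\bigl(\adj(\Theta)\,(\mathfrak a_i/\mathfrak b_i)_i,\ \det\Theta\bigr).
\]
For the right choice and the right point, $\bV(\bzeta,x)$ is nonzero and proportional to $\bv$. The factor is a polynomial because $\bv$ is primitive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
If $L$ is bounded by a constant, we try all selections and output the line through a minimal vector of each module. Otherwise Constraint~\ref{cst:large} holds and we run Algorithm~\ref{algo:lines}.

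\emph{Correctness.} Consider a separated line, with its selection $\bmu$ and its vector $\bv\in N_{\bmu}$. Write $\bv=h_0\bv_0$ with $\bv_0$ primitive. We have $\val_j(A_j\bv_0)=0$. So, by Lemma~\ref{lm:families}, Step 3 produces the exponents $\nu_{j,k}=\min\{\lambda_j,\val_j((A_j\bv_0)_k)\}$. Clearly $\bv_0\in N_{\bnu}$. Also $\val_jh_0+\nu_{j,k}\ge\mu_{j,k}$, so $h_0N_{\bnu}\subseteq N_{\bmu}$. The vector $\bu$ of Step 4 therefore satisfies $h_0\bu\in N_{\bmu}$ and $\|h_0\bu\|\le\|\bv\|$. Hence it lies on the line.

\emph{Cost.} In Step 3, $\bnu$ depends only on which Taylor coefficients of the vectors $A_j\bV$ at the points $\alpha_j$ vanish. These coefficients are $m=L^{O(1)}$ polynomials of degree at most $d=L^{O(1)}$ in $\kappa=O(1)$ parameters. Such a family has at most $\binom{md+\kappa}\kappa=L^{O(1)}$ zero patterns over $\Kb$~\cite{RBG01}.

We list the patterns by adding one polynomial at a time and testing the two extensions of each current pattern. One extra variable turns the non-vanishing conditions into a single equation. Each test then asks whether polynomials of degree at most $d'=L^{O(1)}$ in $\kappa+1$ variables have a common zero. By the effective Nullstellensatz~\cite{Kol88}, they have none exactly when $1$ is a combination of them with multipliers of degree at most $\max(3,d')^{\kappa+1}$. This is a linear system over $\K$ of size $L^{O(1)}$.

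Step 4 is linear algebra as well, since the minimum is attained at a row of the Popov basis, which has degree at most $L$.
\end{proof}

\subsection{From lines to subspaces}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Compute a Smith form $F\equiv U_j\diag(T_j^{\sigma_{j,1}},\dots,T_j^{\sigma_{j,r}})A_j$ modulo each $T_j^{\lambda_j}$, with $U_j,A_j$ invertible and $0\le\sigma_{j,k}\le\lambda_j$. The solutions of $F\bu\equiv\boldsymbol0$ modulo $\prod_jT_j^{a_j}$ then form the module $N_{\bmu}$ with $\mu_{j,k}=\max(a_j-\sigma_{j,k},0)$.

Let $b=\lceil2/\eps\rceil$. Given $Y$, round each of its exponents down to the set $\{\lceil i\lambda_j/b\rceil:0\le i\le b\}$. This gives a divisor $\widetilde Y$ of $Y$ with $\deg(Y/\widetilde Y)\le\eps L/2$. Multiplication by $Y/\widetilde Y$ turns solutions modulo $\widetilde Y$ into solutions modulo $Y$, so
\[
E(Y,0)\subseteq E(\widetilde Y,0)\subseteq E(\widetilde Y,\eps L/2)\subseteq E(Y,\eps L).
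\]

Let $N_{\bmu}$ be the module attached to $\widetilde Y$, and let $\bb_1,\dots,\bb_r$ be a reduced basis, sorted by increasing $\|\bb_i\|$. Cut $[0,\eps L/2)$ into $r+1$ intervals of length $\gamma=\eps L/(2r+2)$. One of them, say $[\tau,\tau+\gamma)$, contains none of the $\|\bb_i\|$. It suffices to output $E=E(\widetilde Y,\tau)$, which is spanned by $\bb_1,\dots,\bb_h$ for some $h$. We always output the two trivial subspaces, so assume $0<h<r$. Then $\|\bb_{h+1}\|\ge\|\bb_h\|+\gamma$.

Consider $\bigwedge^hN_{\bmu}\subseteq\K[x]^{\binom rh}$, whose coordinates are indexed by the $h$-subsets $I$ of $\{1,\dots,r\}$. It is the module defined by the matrices $\bigwedge^hA_j$, the multiplicities $h\lambda_j$ and the exponents $\sum_{k\in I}\mu_{j,k}$, because the two modules have the same localization at every prime. Thanks to the rounding, at each $j$ the exponent vector lies in a set of at most $b+1$ elements that does not depend on $Y$.

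Use the degree bounds $d_I=\sum_{k\in I}d_k$. The products $\bigwedge_{i\in J}\bb_i$ form a reduced basis of this module, with $\|\bigwedge_{i\in J}\bb_i\|=\sum_{i\in J}\|\bb_i\|$, since their leading matrix is the exterior power of an invertible matrix. The line through $\bv=\bb_1\wedge\dots\wedge\bb_h$ is therefore separated, with $hL$ in place of $L$ and $\eps/(2r(r+1))$ in place of $\eps$. Constraint~\ref{cst:char} holds for these values. We apply Proposition~\ref{prop:lines} for each $0<h<r$, and for every line $\K(x)\bv$ that it returns we output $\{\bu:\bu\wedge\bv=\boldsymbol0\}$. One of these subspaces is $E$.
\end{proof}

\section{The case of many fractions}\label{sec:large}

The exponent in Theorem~\ref{thm:subspace} depends on $r=\ell+1$, while in applications $\ell$ is the size of a linear system. We show that $O(1/\eps)$ random combinations of the numerators preserve isolation, with a smaller margin. Set
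\[
k=\lceil9/\eps\rceil,\qquad\sigma=\lfloor\eps L/3\rfloor .
\]
Let $\K=\F_q$ if $q\ge2(k+3)L$. Otherwise let $\K=\F_{q^2}$, which can then be built by exhaustive search. Since $q\ge\eps L$, once $L$ exceeds a constant we have $\#\K\ge2(k+3)L$ and $\sigma\ge\eps L/4$. We assume this until the final proof. Isolation is a rank condition, so it is unchanged by passing to $\K$.

\subsection{Decoding algorithm}

\begin{algorithm}[H]
\caption{List decoder for SRF codes.}\label{algo:SRF}
\KwIn{a received word $(P,\bR)$ and the bounds $d_f,d_g$}
\KwOut{a list of $\eps L$-isolated codewords}
\For{$2L$ rounds}{
Draw $C\in\K^{k\times\ell}$ uniformly\;
Apply Theorem~\ref{thm:subspace}, with $r=k+1$ and $\eps/4$, to the key equations of $(P,C\bR)$\;
\For{each line in the list, with primitive generator $(\varphi,\bpsi)$}{
Let $Y=\gcd(M,P\bpsi-\varphi\,C\bR)$\;
\lIf{$S(Y,\eps L)\subseteq(g,\bff)\F_q[x]$ for a primitive $(g,\bff)\in S(Y,0)$ with $g\ne0$}{output $\bff/g$}
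}}
\end{algorithm}

\subsection{Analysis of the random projection}

We need a classical fact on spaces of polynomials, and we include its proof.

\begin{lemma}\label{lm:growth}
Let $J\subseteq\K[x]_{<m}$ be a subspace of codimension $\delta<m$. Then $J+xJ+\dots+x^\delta J$ contains $h\,\K[x]_{<m}$ for some nonzero $h$ of degree at most $\delta$.
\end{lemma}

\begin{proof}
Let $U$ be a space of polynomials of dimension $e\ge1$. Comparing top degrees gives $\dim(U+xU)\ge e+1$. We claim that equality forces $U=h\K[x]_{<e}$ for some $h$. This is clear for $e=1$. For $e>1$, the space $U'=\{p\in U:xp\in U\}$ has dimension $e-1$, and $U'+xU'\subseteq U$. So $U'+xU'=U$, and the claim follows by induction.

Let $J_a=J+\dots+x^aJ\subseteq\K[x]_{<m+a}$. Its codimension does not increase with $a$, and it cannot decrease $\delta+1$ times. So the claim applies to some $J_a$ with $a\le\delta$, and then $J_\delta=h\K[x]_{<e}$ with $e=\dim J_\delta\ge m$. Finally, $\deg h+e\le m+\delta$.
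\end{proof}

\begin{lemma}\label{lm:projection}
Let $\bff/g$ be $\eps L$-isolated, with truth locator $Y$. With probability at least $1/2$ over $C$, the word $(P,C\bR)$ is reduced, the vector $(g,C\bff)$ is primitive, and $C\bff/g$ is $\sigma$-isolated for this word, with the same truth locator $Y$.
\end{lemma}

\begin{proof}
Let $G,Y',\bR'$ be as in~\eqref{eq:reduced}. The vector $(0,Y'\be_1)$ satisfies the congruence and is not a multiple of $(g,\bff)$. So $\deg Y'\ge d_f+\eps L$, and $m=\deg Y'-d_f-2\sigma$ satisfies $\sigma\le m\le L$.

Let $\res(p)$ be the coefficient of $x^{\deg Y'-1}$ in the remainder of $p$ modulo $Y'$. This remainder has degree less than $d_f+2\sigma$ if and only if $\res(pp')=0$ for all $p'\in\K[x]_{<m}$. Let $U_0=\K[x]_{<d_g+2\sigma-\deg G}$, which has dimension at most $2L$. For $\bc\in\K^\ell$, define a bilinear form on $U_0\times\K[x]_{<m}$ by
\[
B_{\bc}(\varphi',p)=\res\bigl(\varphi'p\;\bc\cdot\bR'\bigr).
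\]
It depends linearly on $\bc$. Let $\bc_1,\dots,\bc_k$ be the rows of $C$, and let $U_i$ be the left kernel of $B_{\bc_i}$ on $U_{i-1}\times\K[x]_{<m}$. We require that:
\begin{enumerate}
\item $\bc_1\cdot\bR$ does not vanish at any $\alpha_j$ with $\pi_j>0$, $\bc_1\cdot\bff$ does not vanish at any root of $g$, and $\bc_1\cdot(P\bff-g\bR)/Y$ does not vanish at any root of $M/Y$;
\item for each $i$, the rank of $B_{\bc_i}$ on $U_{i-1}\times\K[x]_{<m}$ is maximal among all $\bc\in\Kb^\ell$.
\end{enumerate}
The first requirement asks that at most $3L$ nonzero linear forms do not vanish at $\bc_1$. The second, for given $\bc_1,\dots,\bc_{i-1}$, holds when a certain nonzero minor, of degree at most $L$, does not vanish at $\bc_i$. So they fail with probability at most $(k+3)L/\#\K\le1/2$. Assume that they hold. The first gives every assertion of the lemma except isolation.

Choose $i$ such that $\delta=\dim U_{i-1}-\dim U_i$ is at most $2L/k<\sigma$. On $U_{i-1}\times\K[x]_{<m}$ the form $B_{\bc_i}$ has rank $\delta$, so its right kernel $J$ has codimension $\delta$. We claim that
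\begin{equation}\label{eq:flanders}
B_{\bc}(U_i,J)=0\qquad\text{for all }\bc\in\K^\ell .
\end{equation}
This is Flanders' argument~\cite{Fla62}. Choose bases in which $B_{\bc_i}$ has the matrix $\diag(I_\delta,0)$. Border the block $I_\delta$ by a row $\varphi'\in U_i$ and a column $p\in J$. The corresponding minor of $B_{\bc_i+z\bc}$ equals $zB_{\bc}(\varphi',p)+O(z^2)$. By maximality of the rank it vanishes for all $z\in\Kb$, which proves~\eqref{eq:flanders}.

Now let $(\varphi,\widetilde{\bpsi})\in\K[x]^{k+1}$ solve the key equations of $(P,C\bR)$ modulo $Y$ with margin $\sigma$. By~\eqref{eq:reduced}, $\varphi=G\varphi'$ and $\widetilde{\bpsi}\equiv\varphi'C\bR'\bmod Y'$. So $x^a\varphi'\in U_k\subseteq U_i$ for $0\le a\le\sigma$. By~\eqref{eq:flanders}, $\res(\varphi'p\;\bc\cdot\bR')=0$ for all $\bc$ and all $p\in J+xJ+\dots+x^\delta J$.

Take $h$ as in Lemma~\ref{lm:growth}. Then the remainder $\bpsi$ of $h\varphi'\bR'$ modulo $Y'$ has degree less than $d_f+2\sigma$, and $\deg(h\varphi)<d_g+2\sigma$. Thus $(h\varphi,\bpsi)$ solves the original key equations modulo $Y$ with margin $2\sigma\le\eps L$, so it is a multiple of $(g,\bff)$. Finally, $h\widetilde{\bpsi}$ and $C\bpsi$ are congruent modulo $Y'$ and have degree less than $\deg Y'$, so they are equal. Hence $(\varphi,\widetilde{\bpsi})$ is proportional to the primitive vector $(g,C\bff)$, and is therefore a multiple of it.
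\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first the test in the last step of Algorithm~\ref{algo:SRF}. It fails unless $\deg Y'\ge d_f+\eps L$, because of the vector $(0,Y'\be_1)$. Under this inequality, \eqref{eq:reduced} describes $S(Y,\eps L)$ by a linear system with $O(L)$ unknowns and $O(\ell L)$ equations. So the test costs $\ell L^{O(1)}$ operations. It yields at most one codeword. This codeword is $\eps L$-isolated, since $Y$ divides its truth locator. Conversely, an $\eps L$-isolated codeword is found when $Y$ is its truth locator. In particular there are at most $2^L$ such codewords, and if $L$ is bounded by a constant we simply test all divisors of $M$.

Otherwise we run Algorithm~\ref{algo:SRF}. Fix an $\eps L$-isolated codeword and a round. In the event of Lemma~\ref{lm:projection}, the spaces $E(Y,0)$ and $E(Y,\eps L/4)$ of the projected problem both equal $\K(x)(g,C\bff)$. Theorem~\ref{thm:subspace} then returns this line, and the algorithm computes the correct $Y$. So each round finds the codeword with probability at least $1/2$.

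A round outputs at most $L^{c'}$ codewords, where $c'=c(k+1,\eps/4)$ depends only on $\eps$. Taking expectations, there are at most $2L^{c'}$ codewords that are $\eps L$-isolated. The probability that one of them is missed in all rounds is at most $2^L\cdot2^{-2L}$. The total cost is $O(\ell L^c)$ for some $c$ depending only on $\eps$.

For fixed $\ell$, we run a single round over $\F_q$, with $k=\ell$ and $C$ the identity. This is deterministic and finds all $\eps L$-isolated codewords.
\end{proof}

\begin{thebibliography}{BHNW13}

\bibitem[AGG26]{AGG26} O.~Alrabiah, R.~Goyal, V.~Guruswami. Combinatorial limitations of list-decoding Reed--Solomon codes. arXiv:2611.07607.

\bibitem[AGL25]{AGL25} M.~Abbondati, E.~Guerrini, R.~Lebreton. Simultaneous rational function codes: improved analysis beyond half the minimum distance with multiplicities and poles. arXiv:2508.05284.

\bibitem[BCDZ25]{BCDZ25} J.~Brakensiek, Y.~Chen, M.~Dhar, Z.~Zhang. Unique decoding of Reed--Solomon and related codes for semi-adversarial errors. arXiv:2504.10399.

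\bibitem[BCP$^+$26]{BCP26} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, K.~Z.~Zheng. Algorithmic list decoding of Reed--Solomon codes up to capacity. arXiv:2609.08005.

\bibitem[BHNW13]{BHNW13} P.~Beelen, T.~H{\o}holdt, J.~S.~R.~Nielsen, Y.~Wu. On rational interpolation-based list-decoding and list-decoding binary Goppa codes. \emph{IEEE Trans. Inf. Theory} 59, 2013. arXiv:1211.0122.

\bibitem[BK14]{BK14} B.~Boyer, E.~Kaltofen. Numerical linear system solving with parametric entries by error correction. \emph{Proc. SNC}, 2014.

\bibitem[BLV06]{BLV06} B.~Beckermann, G.~Labahn, G.~Villard. Normal forms for general polynomial matrices. \emph{J. Symbolic Comput.} 41, 2006.

\bibitem[Cab71]{Cab71} S.~Cabay. Exact solution of linear equations. \emph{Proc. SYMSAC}, 1971.

\bibitem[DKT26]{DKT26} Dao, Kominers, Thaler. Preprint, 2026, as reported in~\cite{LGZ26,YZ26}.

\bibitem[Fla62]{Fla62} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.

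\bibitem[For75]{For75} G.~D.~Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13, 1975.

\bibitem[GLLZ23]{GLLZ23} E.~Guerrini, K.~Lairedj, R.~Lebreton, I.~Zappatore. Simultaneous rational function reconstruction with errors: handling multiplicities and poles. \emph{J. Symbolic Comput.} 116, 2023.

\bibitem[GLZ20]{GLZ20} E.~Guerrini, R.~Lebreton, I.~Zappatore. On the uniqueness of simultaneous rational function reconstruction. \emph{Proc. ISSAC}, 2020. arXiv:2002.08748.

\bibitem[GLZ21]{GLZ21} E.~Guerrini, R.~Lebreton, I.~Zappatore. Polynomial linear system solving with random errors: new bounds and early termination technique. \emph{Proc. ISSAC}, 2021. arXiv:2102.04182.

\bibitem[HKS26]{HKS26} P.~Harsha, M.~Kumar, R.~Saptharishi. Reed--Solomon codes at capacity: algorithmic list-decoding and proximity gaps. arXiv:2610.08610.

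\bibitem[Jer26]{Jer26} F.~G.~Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes. arXiv:2609.05870.

\bibitem[Kol88]{Kol88} J.~Koll\'ar. Sharp effective Nullstellensatz. \emph{J. Amer. Math. Soc.} 1, 1988.

\bibitem[Kop15]{Kop15} S.~Kopparty. List-decoding multiplicity codes. \emph{Theory of Computing} 11, 2015.

\bibitem[KPSW17]{KPSW17} E.~Kaltofen, C.~Pernet, A.~Storjohann, C.~Waddell. Early termination in parametric linear system solving and rational function vector recovery with error correction. \emph{Proc. ISSAC}, 2017.

\bibitem[LGZ26]{LGZ26} H.~Lei, H.~Gu, J.~Zhang. List decoding of hyperderivative Reed--Solomon codes up to the Singleton bound. arXiv:2612.44683.

\bibitem[RBG01]{RBG01} L.~R\'onyai, L.~Babai, M.~K.~Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.} 14, 2001.

\bibitem[Sch80]{Sch80} W.~M.~Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785, Springer, 1980.

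\bibitem[Wu08]{Wu08} Y.~Wu. New list decoding algorithms for Reed--Solomon and BCH codes. \emph{IEEE Trans. Inf. Theory} 54, 2008.

\bibitem[YZ26]{YZ26} C.~Yuan, R.~Zhu. Explicit Reed--Solomon codes over prime fields of linear size for list decoding up to capacity. arXiv:2612.20746.

\end{thebibliography}

\end{document}
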